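\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\calL}{\mathcal L}
\newcommand{\calD}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Optimal Tolerant Testing\\ of Local Lindbladian Dissipation}
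\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bao, Cai, and Shang determined how much evolution time is needed to decide whether the canonical dissipator of an unknown Lindbladian has normalized Frobenius norm at most $\eps_1$ or at least $\eps_2$.
For time-independent generators of diamond norm at most $\Lambda$ whose jump operators each act on a bounded number of qubits, and for $0\leq\eps_1<\eps_2\leq\Lambda/\sqrt2$, the answer is $\Theta(\eps_2/(\eps_2-\eps_1)^2)$.
We give a short, self-contained proof of this theorem using a different tester.
The squared norm is the mean square of a low-degree polynomial at a random sign vector.
Near the origin, each value of this polynomial can be estimated by measuring a single observable, and Lagrange extrapolation gives the values at sign vectors.
The tester is nonadaptive, keeps no quantum state between calls, and never searches for the supports of the jumps.
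It also handles collective jump operators of bounded Pauli weight.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\label{sec:introduction}

A quantum device coupled to a memoryless environment evolves under a Lindblad generator~\cite{GKS76,Lin76}, which is the sum of a Hamiltonian part and a dissipator.
Some dissipation is always present, so the practical question is whether it is small enough.
One would like to answer this without learning the generator, and in particular without learning a Hamiltonian that may be much stronger than the noise.

Cai~\cite{Cai26} showed how to distinguish zero dissipation from substantial dissipation when the jump operators have bounded locality and degree.
Bao, Cai, and Shang~\cite{BCS26} removed the degree assumption and found the optimal evolution time for the tolerant problem, which has two thresholds.
Their tester prepares and stores copies of a \emph{jump state}, then estimates a nonlinear functional of that state.
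Most of the work in their proof goes into making this estimate independent of the system size.

Here we prove their testing theorem without that estimation problem.
Randomizing the probe state folds all coefficients of the dissipator into one number that can be measured directly.
The analysis needs only Parseval's identity, Lagrange interpolation, and Chebyshev's inequality.

\subsection{Main results}

Write an $n$-qubit Lindblad generator as $\calL=-i[H,\cdot]+\calD$, where
\begin{equation}
\label{eq:dissipator}
  \calD(\rho)=\sum_aL_a\rho L_a^\dagger-\frac12(A\rho+\rho A),
  \qquad A=\sum_aL_a^\dagger L_a,
  \qquad \Tr(L_a)=0.
\end{equation}
With traceless jump operators, $\calD$ is called the \emph{canonical dissipator}~\cite{HCLA14}.
It has \emph{locality at most $k$} if the $L_a$ in \eqref{eq:dissipator} can be chosen to act on at most $k$ qubits each.
Their supports are unknown and may overlap arbitrarily, and $H$ need not be local.
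Dissipative strength is the normalized Frobenius norm $\norm{\calD}_F$.

\begin{theorem}[Time-optimal dissipation testing~\cite{BCS26}, informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
\label{thm:main}
Fix $k\geq1$ and let $0\leq\eps_1<\eps_2\leq\Lambda/\sqrt2$.
Let $\calL$ range over time-independent $n$-qubit Lindblad generators with $\norm{\calL}_\diamond\leq\Lambda$ and canonical dissipator of locality at most $k$.
Given access to $e^{t\calL}$ for $t\geq0$, the total evolution time necessary and sufficient to distinguish $\norm{\calD}_F\leq\eps_1$ from $\norm{\calD}_F\geq\eps_2$ with probability at least $2/3$ is
\[
  \Theta\left(\frac{\eps_2}{(\eps_2-\eps_1)^2}\right).
\]
The implicit constants depend only on $k$.
The lower bound allows adaptivity, ancillas, and joint measurements.
\end{theorem}

The statement and the access model are those of \cite[Theorem~1.1]{BCS26}; our contribution is the proof.
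The new tester measures each output as soon as it is produced.
With $\delta=\eps_2-\eps_1$, it makes $O(\Lambda^2\eps_2/\delta^3)$ calls, compared with $O(\Lambda^2\eps_2^2/\delta^4)$ in~\cite{BCS26}.
It also works when each $L_a$ is any traceless linear combination of Pauli strings of weight at most $k$ (Proposition~\ref{prop:collective}).
We claim no improvement in the dependence on $k$.
The separate copy-complexity result for jump states \cite[Theorem~1.2]{BCS26} is neither used nor reproved.

\subsection{Technical overview}

\paragraph{From the norm to a polynomial.}
Expand $\calD(\rho)=\sum_{P,Q}\chi_{P,Q}P\rho Q$ in Pauli strings, and replace $P\rho Q$ by a monomial $x^Py^Q$.
Adding the real and imaginary parts gives a real polynomial $g(x,y)$ of degree at most $2k$.
Its mean square over sign vectors $x,y$ is exactly $\norm{\calD}_F^2$.

\paragraph{Measuring the polynomial.}
When $x$ and $y$ are small, they list the Bloch vectors of two product states.
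We superpose purifications of these two states and of the maximally mixed state.
An observable that annihilates this probe sees only the jump terms, to first order in time.
The third branch lets us modify any observable so that it annihilates the probe, without changing its response to the jumps.
This gives one observable whose initial slope is $g(x,y)$.
Sign vectors are too long to be Bloch vectors, but $s\mapsto g(sx,sy)$ is determined by $2k+1$ small values of $s$.

\paragraph{From values to a test.}
When $\norm{\calD}_F=O(\eps_2)$, time $O(1/\eps_2)$ yields a value of $g$ with noise $O(\eps_2)$.
The product of two independent estimates is a nearly unbiased estimate of $g^2$.
We average $O(\eps_2^2/\delta^2)$ such products and compare the result with one threshold.

\paragraph{Matching lower bound.}
Dephasing applies a Poisson number of phase flips.
One Cauchy--Schwarz inequality per call limits how fast two dephasing rates can be told apart.

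\subsection{Related work}

\paragraph{Testing dissipation.}
To our knowledge, the only earlier proof of Theorem~\ref{thm:main} is that of~\cite{BCS26}.
It always probes with a maximally entangled state.
The contribution of $A$ then appears as a marginal purity multiplied by $2^n$.
Estimating this term requires a candidate set of Pauli strings built from pairs of Bell samples, a bound on the mass this set misses, and a variance bound for a classical-shadow $U$-statistic.
These are combined with SWAP tests, a rate estimate with three decision regimes, and a comparison between ideal and physical jump states.
Our proof has none of these steps.
We do keep their observation that the Hamiltonian and anticommutator terms vanish on the orthogonal complement of the probe.
Our bound on $\norm{A}_\infty$ is a form of their bound on the marginal of the jump state.

For the lower bound our changes are modest.
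The dephasing instances come from Arad et al.~\cite{ACGRY26}, who accumulate relative entropy call by call, and the Poisson representation is the one used in~\cite{BCS26}.
A direct induction removes the need for the continuous Poisson record and its stopping times.

\paragraph{Low-degree operators as polynomials.}
Product states indexed by signs were used to turn local operators into Boolean polynomials by Harrow and Montanaro~\cite{HM17} and by Volberg and Zhang~\cite{VZ22}.
We apply the encoding of \cite[Proposition~2.2]{VZ22} to both sides of a superoperator, with a variable Bloch radius.
Polynomial dependence on a depolarizing parameter is used for norm inequalities in~\cite{BSVZ25}, and extrapolating measured values to an inaccessible parameter is familiar from error mitigation~\cite{TBG17}.
Estimating a Euclidean norm from random signed sums is classical~\cite{AMS99}.

\paragraph{Probing open dynamics.}
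Rapid measure-and-reset experiments are a standard way to estimate Lindblad rates~\cite{SP21,GHHCG25}.
Bendersky, Pastawski, and Paz~\cite{BPP08} use a control ancilla to read off-diagonal entries of the $\chi$-matrix of a channel.
Our probe combines these ideas and adds the third branch to cancel the Hamiltonian.

\paragraph{Organization.}
Section~\ref{sec:preliminaries} defines the polynomial, and Section~\ref{sec:framework} states the model and the tester.
Section~\ref{sec:estimation} shows how to estimate a value of the polynomial.
Section~\ref{sec:testing} proves the two time bounds and the extension to collective jumps.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

Let $d=2^n$.
Implicit constants depend only on $k$, and $\norm{\cdot}_\infty$ is the operator norm.
Operators and maps on the system act as the identity on any ancilla.
The letters $P,Q$ range over the Pauli strings $\{I,X,Y,Z\}^{\otimes n}$.
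The weight of a string is its number of nonidentity factors.

Index the coordinates of $x\in\mathbb R^{3n}$ as $x_{\ell,X},x_{\ell,Y},x_{\ell,Z}$ for $1\leq\ell\leq n$, and set
\[
  x^P=\prod_{\ell:\,P_\ell\neq I}x_{\ell,P_\ell},
  \qquad
  \rho_x=\bigotimes_{\ell=1}^n\frac{I+x_{\ell,X}X+x_{\ell,Y}Y+x_{\ell,Z}Z}{2}.
\]
The $x^P$ are distinct multilinear monomials, so they are orthonormal for uniform $x\in\{\pm1\}^{3n}$.
The operator $\rho_x$ is Hermitian and satisfies $\Tr(\rho_xP)=x^P$.
It is a state when $x\in[-\frac12,\frac12]^{3n}$, since each Bloch vector then has length at most $\sqrt3/2$.
In particular, $\rho_0=I/d$.

\subsection{Lindbladian dynamics}

Throughout, $\calL=-i[H,\cdot]+\calD$ with $\calD$ as in \eqref{eq:dissipator} and $\norm{\calL}_\diamond\leq\Lambda$.
For $s\geq0$, the map $e^{s\calL}$ is a channel and has diamond norm one.
Taylor's formula therefore gives
\begin{equation}
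\label{eq:taylor}
  \norm{e^{t\calL}-\Id-t\calL}_\diamond
  =\Bigl\lVert\int_0^t(t-s)\,e^{s\calL}\calL^2\,ds\Bigr\rVert_\diamond
  \leq\frac{\Lambda^2t^2}{2}.
\end{equation}

The norm $\norm{\calD}_F$ is $1/d$ times the Hilbert--Schmidt norm of the $d^2\times d^2$ matrix of $\calD$ in the basis of matrix units.
The maps $\rho\mapsto P\rho Q$ have matrices $P\otimes Q^{\mathsf T}$, so they form an orthonormal basis for this norm.
Thus there are unique coefficients $\chi_{P,Q}$ with
\begin{equation}
\label{eq:chi}
  \calD(\rho)=\sum_{P,Q}\chi_{P,Q}\,P\rho Q,
  \qquad\text{and}\qquad
  \norm{\calD}_F^2=\sum_{P,Q}|\chi_{P,Q}|^2.
\end{equation}

\subsection{Dissipative strength}

\begin{definition}[Dissipation polynomial]
For $x,y\in\mathbb R^{3n}$, let $f(x,y)=\sum_{P,Q}\chi_{P,Q}\,x^Py^Q$.
The \emph{dissipation polynomial} of $\calD$ is $g=\re f+\im f$.
\end{definition}

Expanding $E$ and $E'$ in Pauli strings shows that a term $\rho\mapsto E\rho E'$ of $\calD$ contributes $\Tr(\rho_xE)\Tr(\rho_yE')$ to $f$.
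Hence
\begin{equation}
\label{eq:f}
  f(x,y)=\sum_a\Tr(\rho_xL_a)\Tr(\rho_yL_a^\dagger)
  -\frac12\Tr(\rho_xA)-\frac12\Tr(\rho_yA).
\end{equation}

\begin{lemma}[Norm identity]
\label{lem:norm}
For independent uniform $x,y\in\{\pm1\}^{3n}$, we have $\E[g(x,y)^2]=\norm{\calD}_F^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:f}, exchanging $x$ and $y$ conjugates $f$, so $g(x,y)^2+g(y,x)^2=2|f(x,y)|^2$.
Therefore $\E[g^2]=\E[|f|^2]$, which equals $\sum_{P,Q}|\chi_{P,Q}|^2$ by orthonormality of the monomials.
\end{proof}

\begin{lemma}[Locality bounds]
\label{lem:locality}
If each $L_a$ acts on at most $k$ qubits, then $g$ has total degree at most $2k$ and $\norm{A}_\infty\leq2^k\norm{\calD}_F$.
\end{lemma}

\begin{proof}
The degree bound is immediate from \eqref{eq:f}.
The largest eigenvalue of $L_a^\dagger L_a$ has multiplicity at least $d/2^k$, so it is at most $2^k\Tr(L_a^\dagger L_a)/d$.
Summing over $a$ gives $\norm{A}_\infty\leq2^k\Tr(A)/d$.
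Finally, \eqref{eq:f} and tracelessness give $\Tr(A)/d=-f(0,0)=-\chi_{I,I}\leq\norm{\calD}_F$.
\end{proof}

\section{Testing framework}
\label{sec:framework}

We work in the model of \cite[Section~3]{BCS26}.
The tester knows $n,k,\Lambda,\eps_1,\eps_2$.
With probability at least $2/3$, it must return $\mathrm{YES}$ if $\norm{\calD}_F\leq\eps_1$ and $\mathrm{NO}$ if $\norm{\calD}_F\geq\eps_2$.
A call applies $e^{t\calL}$ to $n$ of its qubits, for a classical duration $t\geq0$ that may depend on earlier outcomes.
Ancillas, known operations, and measurements are free, and calls may be arbitrarily short.
The number of calls must be bounded in terms of the known parameters.
The tester has \emph{total time} at most $T$ if the durations sum to at most $T$ in every run.
Parallel calls are charged separately, so we may treat them as consecutive.

Write $\delta=\eps_2-\eps_1$.
For $0\leq j\leq2k$, define nodes and weights
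\[
  s_j=\frac{j}{4k}\in\Bigl[0,\frac12\Bigr],
  \qquad
  c_j=\prod_{\substack{0\leq j'\leq2k\\ j'\neq j}}\frac{1-s_{j'}}{s_j-s_{j'}}.
\]
They depend only on $k$.
Since $s\mapsto g(sx,sy)$ has degree at most $2k$, Lagrange's formula gives
\begin{equation}
\label{eq:lagrange}
  g(x,y)=\sum_{j=0}^{2k}c_j\,g(s_jx,s_jy).
\end{equation}
Algorithm~\ref{alg:tester} is the whole tester.
Its probe states and observables are constructed in Lemma~\ref{lem:probe}, and $N$ is chosen in Theorem~\ref{thm:upper}.

\begin{algorithm}[ht]
\caption{Tolerant dissipation testing by random evaluation}
\label{alg:tester}
\begin{algorithmic}[1]
\Require $n,k,\Lambda,\eps_1,\eps_2$, an integer $N\geq1$, and access to $e^{t\calL}$.
\State Set $M=\lceil\sqrt N\Lambda^2/\eps_2^2\rceil$ and $t=1/(M\eps_2)$.
\For{$N$ independent rounds}
  \State Draw $x,y\in\{\pm1\}^{3n}$ independently and uniformly.
  \For{$j=0,\ldots,2k$}
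    \State Take $\ket\psi$ and $B$ from Lemma~\ref{lem:probe} for the point $(s_jx,s_jy)$.
    \State Repeat $M$ times: prepare $\ket\psi$, apply $e^{t\calL}$, and measure $B$.
    \State Let $R_j$ be the sum of the $M$ outcomes divided by $Mt$.
  \EndFor
  \State Set $W=\sum_jc_jR_j$. Rerun the inner loop with the same $x,y$ to obtain $W'$ likewise.
\EndFor
\State Let $S$ be the average of the $N$ products $WW'$.
\State \Return $\mathrm{YES}$ if $S\leq(\eps_1^2+\eps_2^2)/2$, and $\mathrm{NO}$ otherwise.
\end{algorithmic}
\end{algorithm}

\section{Dissipation polynomial estimation}
\label{sec:estimation}

In this section we fix $x,y\in[-\frac12,\frac12]^{3n}$ and estimate $g(x,y)$.
Locality is not needed here.

\subsection{A three-branch probe}

\begin{lemma}[Probe]
\label{lem:probe}
On the system together with $n$ reference qubits and a qutrit, there are a unit vector $\ket\psi$ and a Hermitian operator $B$, depending only on $x$ and $y$, such that
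\[
  B\ket\psi=0,
  \qquad
  \norm{B}_\infty\leq63,
  \qquad
  \sum_a\bra\psi L_a^\dagger BL_a\ket\psi=g(x,y).
\]
\end{lemma}

\begin{proof}
Let $\ket u,\ket v,\ket w$ be purifications of $\rho_x,\rho_y,\rho_0$, with the qutrit in states $\ket1,\ket2,\ket3$, respectively.
Let $\Pi$ project the qutrit onto the span of $\ket1$ and $\ket2$.
Set
\[
  \ket\psi=\frac{\ket u+\ket v+\ket w}{\sqrt3},
  \qquad
  K=\ket v\bra u-\frac12\Pi.
\]
Since $L_a$ does not act on the qutrit,
\[
  3\bra\psi L_a^\dagger KL_a\ket\psi
  =\bra uL_a\ket u\,\bra vL_a^\dagger\ket v
  -\frac12\bra uL_a^\dagger L_a\ket u
  -\frac12\bra vL_a^\dagger L_a\ket v.
\]
By \eqref{eq:f}, the sum over $a$ is $f(x,y)$.
As $g=\re((1-i)f)$, the Hermitian operator
\[
  B_0=\frac32\bigl((1-i)K+(1+i)K^\dagger\bigr)
\]
satisfies $\sum_a\bra\psi L_a^\dagger B_0L_a\ket\psi=g(x,y)$.

It remains to make the observable annihilate the probe.
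Put
\[
  V=I-\sqrt3\,\ket\psi\bra w,
  \qquad
  B=V^\dagger B_0V.
\]
Then $V\ket\psi=0$, so $B\ket\psi=0$.
On the other hand, $\sqrt3\,\bra wL_a\ket\psi=\Tr(L_a)/d=0$, so $VL_a\ket\psi=L_a\ket\psi$.
Thus replacing $B_0$ by $B$ leaves the sum unchanged.
The norm bound follows from $\norm{V}_\infty\leq3$ and $\norm{B_0}_\infty\leq3\sqrt2\cdot\frac32\leq7$.
\end{proof}

\subsection{Bias and variance}

\begin{lemma}[Point estimate]
\label{lem:point}
Let $\ket\psi$ and $B$ be as in Lemma~\ref{lem:probe}, let $t>0$, and put $\alpha=\bra\psi A\ket\psi$.
Measure $B$ on $M$ independent copies of $e^{t\calL}(\ket\psi\bra\psi)$, and let $R$ be the sum of the outcomes divided by $Mt$.
Then
\[
  |g(x,y)|=O(\alpha),
  \qquad
  \E[R]=g(x,y)+O(\Lambda^2t),
  \qquad
  \Var[R]=O\left(\frac{\alpha+\Lambda^2t}{Mt}\right).
\]
\end{lemma}

\begin{proof}
The squared lengths of the vectors $L_a\ket\psi$ sum to $\alpha$, so $|g(x,y)|\leq\norm{B}_\infty\alpha$.

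Let $E$ be Hermitian with $E\ket\psi=0$.
The operator $\ket\psi\bra\psi$, and each term of $\calL(\ket\psi\bra\psi)$ that contains $H$ or $A$, has $\ket\psi$ on the left or $\bra\psi$ on the right.
Each therefore has zero trace against $E$, and \eqref{eq:taylor} gives
\[
  \Tr\bigl(E\,e^{t\calL}(\ket\psi\bra\psi)\bigr)
  =t\sum_a\bra\psi L_a^\dagger EL_a\ket\psi+O(\norm{E}_\infty\Lambda^2t^2).
\]
Taking $E=B$ and $E=B^2$ shows that a single outcome $\xi$ satisfies
\[
  \E[\xi]=t\,g(x,y)+O(\Lambda^2t^2),
  \qquad
  \E[\xi^2]=O(t\alpha+\Lambda^2t^2).
\]
Now use $\E[R]=\E[\xi]/t$ and $\Var[R]\leq\E[\xi^2]/(Mt^2)$.
\end{proof}

\section{Time-optimal tolerant testing}
\label{sec:testing}

\subsection{Time upper bound}

\begin{theorem}[Time upper bound]
\label{thm:upper}
Fix $k\geq1$, and let $n\geq1$ and $0\leq\eps_1<\eps_2\leq\Lambda/\sqrt2$.
For a suitable $N=O(\eps_2^2/\delta^2)$, Algorithm~\ref{alg:tester} solves the testing problem for every $n$-qubit Lindblad generator with $\norm{\calL}_\diamond\leq\Lambda$ and canonical dissipator of locality at most $k$.
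It uses total time $O(\eps_2/\delta^2)$ and $O(\Lambda^2\eps_2/\delta^3)$ calls.
\end{theorem}

\begin{proof}
Write $D=\norm{\calD}_F$ and $m=\max\{D,\eps_2\}$.
The parameters of the algorithm satisfy $1/(Mt)=\eps_2$ and $\Lambda^2t\leq\eps_2/\sqrt N$.

Condition on the signs $x,y$ of one round.
Every probe has $\alpha\leq\norm{A}_\infty=O(m)$ by Lemma~\ref{lem:locality}.
By Lemma~\ref{lem:point}, each $R_j$ then has mean $g(s_jx,s_jy)+O(m/\sqrt N)=O(m)$ and variance $O(m^2)$.
So \eqref{eq:lagrange} gives $|g(x,y)|=O(m)$ and
\[
  \E[W\mid x,y]=g(x,y)+O(m/\sqrt N),
  \qquad
  \E[W^2\mid x,y]=O(m^2).
\]
Given $x,y$, the variables $W$ and $W'$ are independent and identically distributed.
Squaring the two estimates above, averaging over $x,y$, and applying Lemma~\ref{lem:norm} yields
\begin{equation}
\label{eq:round}
  \E[WW']=D^2+O(m^2/\sqrt N),
  \qquad
  \E[(WW')^2]=O(m^4).
\end{equation}
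The rounds are independent, so $\E[(S-D^2)^2]\leq C_km^4/N$ for a constant $C_k\geq1$ that depends only on $k$.

Let $\kappa=(\eps_2^2-\eps_1^2)/(2\eps_2^2)$, and note that $\kappa\geq\delta/(2\eps_2)$.
The decision threshold is
\[
  \theta=\frac{\eps_1^2+\eps_2^2}{2}=\eps_1^2+\kappa\eps_2^2=(1-\kappa)\eps_2^2.
\]
If $D\leq\eps_1$, then $m=\eps_2$ and $\theta-D^2\geq\kappa m^2$.
If $D\geq\eps_2$, then $m=D$ and $D^2-\theta\geq\kappa m^2$.
In either case, Chebyshev's inequality bounds the error probability by
\[
  \Pr\bigl[|S-D^2|\geq\kappa m^2\bigr]
  \leq\frac{C_k}{N\kappa^2}
  \leq\frac{4C_k\eps_2^2}{N\delta^2}.
\]
This is at most $1/3$ for $N=\lceil12C_k\eps_2^2/\delta^2\rceil$.
The total time is $2(2k+1)N/\eps_2=O(\eps_2/\delta^2)$.
Since $\Lambda\geq\eps_2$, the number of calls is $2(2k+1)NM=O(\Lambda^2\eps_2/\delta^3)$.
\end{proof}

\subsection{Time lower bound}

\begin{theorem}[Time lower bound]
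\label{thm:lower}
Let $k,n\geq1$ and $0\leq\eps_1<\eps_2\leq\Lambda/\sqrt2$.
Suppose a tester of total time at most $T$ solves the testing problem for every $n$-qubit Lindblad generator with $\norm{\calL}_\diamond\leq\Lambda$ and canonical dissipator of locality at most $k$.
Then $T\geq\sqrt2\ln(4/3)\,\eps_2/\delta^2$.
\end{theorem}

\begin{proof}
Let $Z_1$ be the Pauli $Z$ on the first qubit.
For $b\in\{1,2\}$, put
\[
  \gamma_b=\eps_b/\sqrt2,
  \qquad
  \calL_b(\rho)=\gamma_b(Z_1\rho Z_1-\rho).
\]
Each $\calL_b$ is its own canonical dissipator and has locality at most one.
Moreover, $\norm{\calL_b}_F=\eps_b$ by \eqref{eq:chi}, and $\norm{\calL_b}_\diamond\leq2\gamma_b\leq\Lambda$.
Expanding the exponential shows that $e^{t\calL_b}$ applies $Z_1^r$ with probability $\pi_b(r)=e^{-\gamma_bt}(\gamma_bt)^r/r!$, where $0^0=1$.
For $t>0$,
\begin{equation}
\label{eq:poisson}
  \sum_{r\geq0}\frac{\pi_1(r)^2}{\pi_2(r)}
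  =e^{(\gamma_2-2\gamma_1)t}\,e^{\gamma_1^2t/\gamma_2}
  =e^{\lambda t},
  \qquad
  \lambda=\frac{(\gamma_2-\gamma_1)^2}{\gamma_2}=\frac{\delta^2}{\sqrt2\,\eps_2}.
\end{equation}

Consider any procedure of total time at most $\tau$ whose initial state and known operations do not depend on $b$.
Let $p_b$ be the probability that it returns $\mathrm{YES}$ under $\calL_b$.
We claim that
\begin{equation}
\label{eq:claim}
  p_1^2\leq e^{\lambda\tau}p_2,
\end{equation}
and prove this by induction on the maximum number of calls.

The classical history before the first call has the same law for both values of $b$.
By convexity of the square, it suffices to prove \eqref{eq:claim} conditional on this history.
If the procedure stops without a call, then $p_1=p_2\leq1$ and the claim holds.
Otherwise the first duration $t\leq\tau$ is now fixed.
We may assume $t>0$, since a call of duration zero can be deleted.
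Replace this call by the known gate $Z_1^r$.
The resulting procedure has fewer calls and total time at most $\tau-t$; let $p_b(r)$ be its acceptance probabilities.
Then $p_b=\sum_r\pi_b(r)p_b(r)$.
Cauchy--Schwarz, \eqref{eq:poisson}, and the induction hypothesis give
\[
  p_1^2
  \leq\Bigl(\sum_r\frac{\pi_1(r)^2}{\pi_2(r)}\Bigr)\Bigl(\sum_r\pi_2(r)\,p_1(r)^2\Bigr)
  \leq e^{\lambda t}e^{\lambda(\tau-t)}\sum_r\pi_2(r)\,p_2(r)
  =e^{\lambda\tau}p_2.
\]
This proves \eqref{eq:claim}.
The tester has $p_1\geq2/3$ and $p_2\leq1/3$, so $e^{\lambda T}\geq4/3$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}.

\subsection{Collective jump operators}

This last subsection is not needed for Theorem~\ref{thm:main}.
It covers jumps such as $\sum_\ell Z_\ell$, which have low Pauli weight but act on every qubit.
We use Bonami's lemma \cite[Section~9.1]{OD14}: a real multilinear polynomial $h$ of degree at most $r$ in independent uniform signs satisfies $\E[h^4]\leq9^r\,\E[h^2]^2$.

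\begin{proposition}[Bounded Pauli weight]
\label{prop:collective}
Theorem~\ref{thm:upper} remains true if locality is replaced by the assumption that each $L_a$ is a traceless linear combination of Pauli strings of weight at most $k$.
\end{proposition}

\begin{proof}
It suffices to reprove \eqref{eq:round}.
Write $A=\sum_PA_PP$.
Only strings of weight at most $2k$ occur, so $g$ still has degree at most $2k$ by \eqref{eq:f}, and \eqref{eq:lagrange} holds.
Lemma~\ref{lem:point} therefore gives
\[
  \E[W\mid x,y]=g(x,y)+O(m/\sqrt N),
  \qquad
  \Var[W\mid x,y]=O\Bigl(m^2+m\sum_j\alpha_j\Bigr),
\]
where $\alpha_j=\frac13\Tr\bigl((\rho_{s_jx}+\rho_{s_jy}+\rho_0)A\bigr)$.
Since $\E[|g|]\leq D$ by Lemma~\ref{lem:norm}, the first estimate in \eqref{eq:round} follows.

Setting $y=0$ in \eqref{eq:f} shows that $\chi_{I,I}=-A_I$ and $\chi_{P,I}=-A_P/2$ for $P\neq I$.
Hence, for $0\leq s\leq1$, orthonormality gives $\E[(\Tr(\rho_{sx}A))^2]\leq\sum_PA_P^2\leq4D^2$.
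It follows that $\E[\alpha_j^2]\leq4D^2$.
Bonami's lemma gives $\E[g^4]\leq9^{2k}D^4$.
Thus
\[
  \E[(WW')^2]=\E\bigl[\E[W^2\mid x,y]^2\bigr]
  =O\Bigl(\E[g^4]+m^4+m^2\sum_j\E[\alpha_j^2]\Bigr)=O(m^4).
  \qedhere
\]
\end{proof}

\end{document}
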